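# Sparse hash code assignment beyond minimum cost flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a hash table together with an embedding requires assigning a $k$-sparse binary code to each of the $n$ classes in a mini-batch, subject to a pairwise cost between codes. Jeong & Song (2018) solve this problem by minimum cost flow when the cost matrix is diagonal and non-negative. We replace their hypothesis with an explicit condition on triples of entries and solve the larger class exactly by *bidirected flow*. The class contains instances for which every minimum cost flow formulation has exponential size.

The condition is best possible for every $k$: if a matrix violates it, the problem is NP-hard on hash tables made of copies of that matrix. We also determine how well the remaining cases can be approximated. Unless $\mathsf P=\mathsf{NP}$, the best additive error attainable in polynomial time is $0$ under our condition, $\Theta(n)$ for every other positive semidefinite matrix, and $n^{2-o(1)}$ for all the rest.

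## 1 Introduction

Similarity search over a large dataset is fast when each query visits only a few buckets of a hash table. Jeong & Song (2018) learn such a table by alternating gradient steps with a discrete step. In the discrete step, each class selects $k$ buckets that agree with its mean embedding and pays for the buckets it shares with other classes. Their main theorem solves this step exactly by minimum cost flow.

That theorem needs the cost matrix to be diagonal and non-negative, so different buckets cannot interact. It also treats all pairs of classes alike, which excludes unequal class sizes and the original objective over individual samples. This raises two questions: which restrictions can be removed, and how much accuracy must be lost in the other cases?

We answer both for every sparsity level $k$. Our exact algorithm handles repulsion and attraction together, and lets the cost depend on the pair of classes. It is deterministic and runs in polynomial time. We prove, without complexity assumptions, that no flow network of polynomial size can replace it. For every cost outside its scope, we give an approximation guarantee and a hardness result with the same exponent of $n$.

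## 2 Related works

Jeong, Kim & Song (2019) extend the flow construction to a second diagonal penalty between sibling classes. Faster flow algorithms, such as that of Chen et al. (2022), accelerate both constructions without enlarging their scope.

For $k=1$ the problem is a binary valued constraint satisfaction problem. Cooper & Živný (2011) solve the instances with the *joint winner property*, in which the smallest cost in every triangle occurs at least twice, by thresholding the costs into a laminar family. They also derive hardness from a single violating triangle. We adapt both ideas. Cooper & Živný (2012) classify triangle patterns and find a separate class, solved by weighted matching, in which two costs of every triangle are maximal. Hirai et al. (2019) recognize and solve all quadratic $\mathrm M_2$-representable instances, which are laminar convex up to linear terms. For $k=1$, these works already cover our exact cases with non-negative entries. Section 4.6 gives instances mixing attraction and repulsion that lie outside their classes.

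We also use several classical tools. Edmonds & Johnson (1970) solve bidirected flow problems through matching. Nabben & Varga (1994) decompose non-negative ultrametric matrices into rank-one terms, and Lemma 1 is a signed version of that decomposition. Skutella (2001) and Ravikumar & Lafferty (2006) round convex quadratic relaxations, and Section 4.3 applies their method. Section 4.5 builds on the principle that negative curvature makes quadratic programming hard (Sahni, 1974; Pardalos & Vavasis, 1991).

In this paper, we contribute the signed tractable class, its separation from flows, and the hardness results that complete the classification for every $k$.

## 3 Problem formulation

There are $n$ classes and $d$ buckets. Class $i$ has a score vector $\mathbf c_i\in\mathbb Q^d$ and a *type* $\tau_i\in[T]$. Any number of classes may share a type. The pairwise cost is a symmetric rational matrix $P$ indexed by $I=[T]\times[d]$, with $d\times d$ blocks $P_{\tau\upsilon}$. We consider

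$$
\begin{aligned}
&\operatorname*{minimize}_{\mathbf z_1,\dots,\mathbf z_n}\quad g(\mathbf z)=\sum_i-\mathbf c_i^\top\mathbf z_i+\sum_i\sum_{j\ne i}\mathbf z_i^\top P_{\tau_i\tau_j}\mathbf z_j\\
&\text{subject to}\quad \mathbf z_i\in\{0,1\}^d,\quad \|\mathbf z_i\|_1=k\quad\forall i .
\end{aligned}\tag{1}
$$

Theorem 1 of Jeong & Song (2018) is the case $T=1$ with $P$ diagonal and non-negative. Jeong et al. (2019) treat the case in which types are sibling groups and sharing a bucket costs more within a group than across groups.

The *error* of a feasible $\mathbf z$ is $g(\mathbf z)-\min g$. We write $\|P\|$ for the largest absolute value of an entry of $P$.

**Definition.** The matrix $P$ is *signed ultrametric* if, for all $a,b,e\in I$, not necessarily distinct,

$$
|P[a,e]|\ge\min\{|P[a,b]|,|P[b,e]|\}
\quad\text{and}\quad
P[a,b]\,P[b,e]\,P[e,a]\ge0. \tag{2}
$$

It is *$1$-admissible* if it is signed ultrametric. For $k\ge2$, it is *$k$-admissible* if in addition $P_{\tau\tau}[p,q]\le0$ for every type $\tau$ and all buckets $p\ne q$.

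The costs in both papers above are $k$-admissible for every $k$. So is every one-type block diagonal matrix with blocks

$$
(\lambda),\ \ \lambda\ge0,
\qquad\text{and}\qquad
\begin{pmatrix}\lambda&-\mu\\-\mu&\lambda'\end{pmatrix},\ \ 0<\mu\le\min\{\lambda,\lambda'\}. \tag{3}
$$

By (2) and Lemma 3 below, these are all the one-type examples for $k\ge2$, up to reordering the buckets.

For one fixed $P$, dynamic programming over bucket loads solves (1) in polynomial time. Hardness statements must therefore let the table grow. The *power* $P^{\oplus t}$ has the same types and $t$ copies of the $d$ buckets, with cost $P$ inside each copy and zero between copies. For example, $\lambda I_d$ is a power of the $1\times1$ matrix $(\lambda)$. Taking powers preserves $k$-admissibility, positive semidefiniteness and $\|P\|$.

A *cell* is a pair $v=(i,q)$ of a class and a bucket. Its variable is $x_v=\mathbf z_i[q]$ and its *index* is $(\tau_i,q)\in I$. The *load* $\mathbf y[a]$ is the sum of $x_v$ over the cells with index $a$. In this notation,

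$$
g(\mathbf z)=\sum_i-\mathbf c_i^\top\mathbf z_i+\mathbf y^\top P\mathbf y-\sum_i\mathbf z_i^\top P_{\tau_i\tau_i}\mathbf z_i . \tag{4}
$$

## 4 Methods

Section 4.1 states the classification. Sections 4.2 and 4.3 prove its algorithmic claims, Sections 4.4 and 4.5 prove its hardness claims, and Section 4.6 separates it from minimum cost flow.

### 4.1 Three regimes of pairwise costs

**Theorem 1.** *Problem (1) has the following complexity.*

1. *If $P$ is $k$-admissible, an optimal solution can be found in polynomial time.*
2. *If $P$ is positive semidefinite, error at most $nk^2\|P\|$ is attainable in polynomial time. If such a $P$ is not $k$-admissible, there is $\varepsilon>0$ for which attaining error at most $\varepsilon n$ on the powers of $P$ is NP-hard.*
3. *Error at most $2n^2k^2\|P\|$ is always attainable in polynomial time. If $P$ is not positive semidefinite, attaining error at most $n^{2-\varepsilon}$ on the powers of $P$ is NP-hard for every $\varepsilon\in(0,1)$.*

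*The algorithms are deterministic and take $k$ and $P$ as part of the input. The hardness claims hold for each fixed $k$ and $P$.*

Consider any family of costs closed under powers, such as the non-negative diagonal matrices, and assume $\mathsf P\ne\mathsf{NP}$. Theorem 1 says that, for each $k$, problem (1) is exactly solvable in polynomial time on this family **if and only if** every member is $k$-admissible.

The theorem also settles two variants of the objective of Jeong & Song (2018), even with identity bucket costs.

**Unequal class sizes.** Let the type of a class be its number of samples. The objective over class means then has $P_{\tau\upsilon}=\tau\upsilon I_d$. With sizes $1$ and $2$, this is a power of $\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$, which is positive semidefinite and violates (2). The best error is $\Theta(n)$, so their assumption of equal sizes is a real restriction.

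**One code per sample.** Let $i$ range over samples and let types be labels, so that only pairs with different labels pay. With two labels, the cost is a power of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Jeong & Song state that exact minimization over samples is NP-hard. Theorem 1 shows that even error $n^{2-\varepsilon}$ is NP-hard to attain.

### 4.2 Reduction of problem (1) to bidirected flow

We use the following theorem of Edmonds & Johnson (1970); see also Schrijver (2003, Chapter 36). If every column of an integer matrix $M$ has $\ell_1$-norm at most $2$, then a rational linear function can be minimized over $\{\mathbf f\in\{0,1\}^N:M\mathbf f=\mathbf b\}$ in polynomial time. This is the *bidirected flow* problem with unit capacities.

A family of sets is *laminar* if any two of its members are nested or disjoint.

*Proof of Theorem 1, part 1.* Lemma 1 gives signs $s_a\in\{\pm1\}$, a laminar family $\mathcal L$ on $I$ and weights $\mu_A>0$ such that

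$$
\mathbf y^\top P\mathbf y=\sum_{A\in\mathcal L}\mu_A\Big(\sum_{a\in A}s_a\mathbf y[a]\Big)^2 .
$$

Give each cell the sign of its index, and replace each $A$ by the set of cells with index in $A$. Discard empty sets and merge equal sets, adding their weights. We obtain a laminar family $\mathcal L_1$ on the cells, and $\mathbf y^\top P\mathbf y$ is a sum of convex functions of signed sums over its members.

Class $i$ contributes the following to the last term of (4):

$$
-\sum_qP_{\tau_i\tau_i}[q,q]\,\mathbf z_i[q]\;-\;2\sum_{p<q}P_{\tau_i\tau_i}[p,q]\,\mathbf z_i[p]\,\mathbf z_i[q].
$$

The first sum is linear, and the second vanishes when $k=1$. When $k\ge2$, Lemma 3 shows that the pairs $\{p,q\}$ with a nonzero entry are disjoint. Each such entry is negative, so the pair contributes

$$
|P_{\tau_i\tau_i}[p,q]|\;w(w-1),\qquad w=\mathbf z_i[p]+\mathbf z_i[q],
$$

which is convex in $w$.

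Let $\mathcal L_2$ contain the cell set of each class, with its sum constrained to equal $k$. When $k\ge2$, add the pairs of cells just described. This family is laminar, and we give it only positive signs. Problem (1) now has the form solved by Lemma 2. ∎

**Lemma 1.** *If $P$ is signed ultrametric, one can compute in polynomial time signs $s_a$, a laminar family $\mathcal L$ and weights $\mu_A>0$ such that*

$$
P[a,b]=s_as_b\sum_{A\in\mathcal L:\ a,b\in A}\mu_A\qquad\text{for all }a,b\in I.
$$

*Proof.* Let $t_1<\dots<t_m$ be the distinct nonzero absolute values of the entries, and put $t_0=0$. By (2), the relation $|P[a,b]|\ge t_j$ is symmetric and transitive. It is therefore an equivalence relation on the indices that it relates to anything.

Give each equivalence class at level $j$ the weight $t_j-t_{j-1}$, adding weights when a set occurs at several levels. Each class at level $j+1$ lies inside one at level $j$, so these sets form a laminar family. The weights of the sets containing both $a$ and $b$ telescope to $|P[a,b]|$.

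In each equivalence class at level $1$, fix an index $o$ and put $s_a=\operatorname{sign}P[o,a]$. For $a,b$ in this class, the product $P[o,a]P[a,b]P[b,o]$ is nonzero, and hence positive by (2). Thus $\operatorname{sign}P[a,b]=s_as_b$. All other entries are zero, so the remaining signs are arbitrary. ∎

**Lemma 2.** *For $j=1,2$, let $\mathcal L_j$ be a laminar family on a finite set $V$ and let $s^j\in\{\pm1\}^V$. For $A\in\mathcal L_j$, put $w_A(\mathbf x)=\sum_{v\in A}s^j_vx_v$, and let $\phi_A$ be a rational convex function tabulated on an integer interval $[l_A,u_A]$. Sets belonging to both families are counted separately. Then a linear function plus $\sum_A\phi_A(w_A(\mathbf x))$ can be minimized in polynomial time over $\mathbf x\in\{0,1\}^V$ subject to $l_A\le w_A(\mathbf x)\le u_A$ for all $A$.*

*Proof.* For each $A$ and each integer $l_A<r\le u_A$, introduce a binary variable $f_{A,r}$ with cost $\phi_A(r)-\phi_A(r-1)$. Abbreviate $W_A=l_A+\sum_rf_{A,r}$. The *children* of $A\in\mathcal L_j$ are the maximal members of $\mathcal L_j$ strictly contained in $A$. Impose

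$$
W_A-\sum_{A'\text{ child of }A}W_{A'}-\sum_{\substack{v\in A\\ v\text{ in no child of }A}}s^j_vx_v=0. \tag{5}
$$

By induction from the minimal sets, these equations are equivalent to $W_A=w_A(\mathbf x)$ for all $A$. They are solvable exactly when $\mathbf x$ meets the interval constraints.

The costs of the $f_{A,r}$ are non-decreasing in $r$. For fixed $\mathbf x$, a cheapest choice thus sets $f_{A,r}=1$ exactly for $r\le w_A(\mathbf x)$, at cost $\phi_A(w_A(\mathbf x))-\phi_A(l_A)$. This is the parallel edge device also used by Jeong & Song (2018).

Each $x_v$ occurs in at most one equation per family. Each $f_{A,r}$ occurs only in the equations of $A$ and its parent. All these coefficients are $\pm1$, so the theorem of Edmonds & Johnson applies. ∎

**Lemma 3.** *If $P$ is $k$-admissible with $k\ge2$, each row of $P_{\tau\tau}$ has at most one nonzero off-diagonal entry.*

*Proof.* Suppose $P_{\tau\tau}[p,q]$ and $P_{\tau\tau}[p,r]$ are nonzero for distinct $p,q,r$. Both are negative. The first inequality in (2) makes $P_{\tau\tau}[q,r]$ nonzero, and the second makes it positive. This contradicts admissibility. ∎

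**Time complexity.** Admissibility can be tested in $O((Td)^3)$ operations. A laminar family on $nd$ cells has $O(nd)$ members. The algorithm therefore solves one bidirected flow problem with $O(nd)$ equations and $O(n^2d^2)$ binary variables.

### 4.3 Approximating the remaining costs

*Proof of the upper bounds in parts 2 and 3.* Let $P$ be positive semidefinite. Minimize the convex function

$$
\bar g(\mathbf z)=\sum_i-\mathbf c_i^\top\mathbf z_i+\mathbf y^\top P\mathbf y
$$

over $\mathbf z_i\in[0,1]^d$ with $\|\mathbf z_i\|_1=k$. Rational convex quadratic programs are exactly solvable in polynomial time (Kozlov et al., 1979). Let $\bar{\mathbf z}$ be a minimizer.

The function $g$ is affine in each $\mathbf z_i$ separately. For $i=1,\dots,n$ in turn, replace the $i$th vector by the indicator of the $k$ smallest coefficients of this affine function. No step increases $g$. If $\mathbf z$ is the result and $\mathbf z^*$ is optimal for (1), then (4) gives

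$$
g(\mathbf z)\le g(\bar{\mathbf z})\le\bar g(\bar{\mathbf z})\le\bar g(\mathbf z^*)\le g(\mathbf z^*)+nk^2\|P\| .
$$

For arbitrary $P$, let each class take its $k$ largest scores. This minimizes the linear term of (1). The pairwise term has absolute value at most $n^2k^2\|P\|$ on every feasible solution, which gives the bound in part 3. ∎

### 4.4 Hardness for positive semidefinite costs

Both reductions start from three-dimensional matching. An instance consists of a set $U=U_1\sqcup U_2\sqcup U_3$ and a collection of triples in $U_1\times U_2\times U_3$. Petrank (1994) proves that, for some constants $B$ and $\eta>0$, it is NP-hard to distinguish the following cases when every element lies in between $1$ and $B$ triples:

- Some disjoint triples cover $U$, that is, there is a perfect matching.
- Every collection of disjoint triples leaves at least $\eta|U|$ elements uncovered.

We use two conventions when building instances with cost $P^{\oplus t}$. Indices of cells are always taken within their copy.

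**Affine terms.** Through the scores, we may add any linear function of the cell variables to the objective. Known constants do not affect the error, so we may add any affine function.

**Lists.** We may require class $i$ to select exactly $\kappa_i\le k$ cells from a list of at least $\kappa_i$ cells. To enforce this, give it $k-\kappa_i$ padding cells, each in a new copy of the buckets. Add $\Lambda$ to the score of every padding cell, and subtract $\Lambda$ from the score of every other unlisted cell.

Let $H$ be the sum of the absolute values of the objective's coefficients before this change, and take $\Lambda=2H+2n^2$. Any solution that omits a padding cell or selects another unlisted cell then has error at least $2n^2$. This exceeds all errors considered below, so we ignore such solutions. Padding cells interact with no other selected cell.

*Proof of the hardness claim in part 2.* Lemma 4 provides three cells $v_1,v_2,v_3$ with indices $a_1,a_2,a_3$ and signs $\sigma_1,\sigma_2,\sigma_3$. Their *literals* are $\xi_j=x_{v_j}$ if $\sigma_j=1$, and $\xi_j=1-x_{v_j}$ otherwise.

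Use one copy of the buckets for each triple and one for each element. For each triple $(e_1,e_2,e_3)$, create new classes as in Lemma 4 and place $v_1,v_2,v_3$ in the copy of the triple. Let $v_j'$ be the cell with the same class and index as $v_j$ in the copy of $e_j$. Each class lists its cells among the $v_j$ and $v'_j$, and must select half of them. It thus selects one cell, or two in a case that arises only for $k\ge2$.

Choose the affine terms so that the objective is the sum of the following non-negative costs.

- The copy of a triple costs $D$, the function from Lemma 4.
- The copy of $e\in U_j$ costs $P[a_j,a_j](y_e-m_e)^2$. Here $y_e$ is its load, $m_e=\deg(e)-1$ if $\sigma_j=1$, and $m_e=1$ otherwise.

The second choice is possible because the listed cells in that copy belong to distinct classes, so their pairwise cost is $P[a_j,a_j]\,y_e(y_e-1)$. Call a copy *broken* if its cost is positive. Every broken copy costs at least some $\delta>0$ depending only on $P$.

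In an unbroken triple, the three literals have a common value $\xi$, and $x_{v_j'}=1-x_{v_j}$ for each $j$. The latter is immediate for a class selecting one of two cells. For a class selecting two of four, it holds because its two unprimed cells have equal signs and hence equal values. Consequently, if all triples containing $e$ are unbroken, then the copy of $e$ is unbroken if and only if exactly one of them has $\xi=1$.

Given a perfect matching, set $\xi=1$ on its triples and $\xi=0$ elsewhere. This gives objective value $0$.

Conversely, consider a solution with $b$ broken copies. Call an element *bad* if its copy, or the copy of a triple containing it, is broken. There are at most $3b$ bad elements. The triples that contain no bad element and have $\xi=1$ are disjoint. Every element they leave uncovered lies in a triple containing a bad element, so at most $9Bb$ elements are uncovered.

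In the second case of Petrank's theorem, it follows that $b\ge\eta|U|/(9B)$. There are at most three classes per triple, so $n\le B|U|$. The objective is therefore at least $\delta\eta n/(9B^2)$. For any positive $\varepsilon<\min\{1,\delta\eta/(9B^2)\}$, a solution with error at most $\varepsilon n$ distinguishes the two cases. ∎

**Lemma 4.** *Let $P$ be positive semidefinite and not $k$-admissible. There are three cells $v_1,v_2,v_3$, in two or three classes of suitable types, and signs $\sigma_j$ with the following properties.*

1. *Their indices satisfy $P[a_j,a_j]>0$.*
2. *Two of the cells share a class only if $k\ge2$, and then they have equal signs.*
3. *Up to an affine function, their pairwise cost equals a function $D\ge0$ that vanishes exactly when $\xi_1=\xi_2=\xi_3$.*

*Proof.* For $j\ne l$, put $K_{jl}=P[a_j,a_l]$ if $v_j$ and $v_l$ belong to different classes, and $K_{jl}=0$ otherwise. The pairwise cost $2\sum_{j<l}K_{jl}x_{v_j}x_{v_l}$ differs by an affine function from

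$$
D=-\sum_{j<l}\sigma_j\sigma_lK_{jl}(\xi_j-\xi_l)^2 .
$$

If the literals are not all equal, exactly two of the squares equal $1$. Property 3 therefore holds whenever any two of the three *signed values* $\sigma_j\sigma_lK_{jl}$ have a negative sum.

Suppose first that indices $a_1,a_2,a_3$ violate (2). Use three distinct classes, and number the cells so that $|K_{12}|\ge|K_{13}|\ge|K_{23}|$. The violation means that $|K_{13}|>|K_{23}|$ or $K_{12}K_{13}K_{23}<0$. In both cases $K_{12}$ and $K_{13}$ are nonzero, so positive semidefiniteness gives property 1.

Put $\sigma_1=1$, $\sigma_2=-\operatorname{sign}K_{12}$ and $\sigma_3=-\operatorname{sign}K_{13}$. The signed values are

$$
-|K_{12}|,\qquad-|K_{13}|,\qquad\operatorname{sign}(K_{12}K_{13})\,K_{23}.
$$

In both cases the last is strictly less than $|K_{13}|$. Hence any two have a negative sum.

Suppose instead that (2) holds. Then $k\ge2$ and $P_{\tau\tau}[p,q]>0$ for some $\tau$ and $p\ne q$. The diagonal entries at $p$ and $q$ are positive by positive semidefiniteness. Take two classes $i,i'$ of type $\tau$ and the cells $(i,p),(i,q),(i',p)$, with signs $1,1,-1$. The signed values are $0$, $-P_{\tau\tau}[p,p]$ and $-P_{\tau\tau}[p,q]$. Again any two have a negative sum. ∎

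### 4.5 Hardness for costs with negative curvature

*Proof of the hardness claim in part 3.* Take $J$, $Q$, $\mathbf r$ and $h$ from Lemma 5, and fix $a\in J$. Given a matching instance, put $N=|U|^{\lceil3/\varepsilon\rceil}$ and use one copy of the buckets for each triple. Create the following classes, each selecting one listed cell.

- For each element, create $N|r_a|$ classes with the type of $a$. Each lists its cell of index $a$ in the copy of every triple containing the element.
- For each triple and each $b\in J\setminus\{a\}$, create $3N|r_b|$ helper classes with the type of $b$. Each lists its cell of index $b$ in the copy of the triple, and one cell in a private copy.

The loads in the copy of a triple satisfy $0\le y_b\le3N|r_b|$ for $b\in J$. Put

$$
w_b=\frac{y_b}{3N}+\min\{r_b,0\}.
$$

Then $\mathbf w$ lies in the box with opposite corners $\mathbf 0$ and $\mathbf r$. No class lists two cells in this copy, so its pairwise cost is $\mathbf y^\top Q\mathbf y-\sum_bQ[b,b]\,y_b$. By adding an affine function, we make this cost $9N^2h(\mathbf w)\ge0$.

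Suppose there is a perfect matching. Send all classes of each element to its matched triple. In the copy of every triple, $w_a$ is then $0$ or $r_a$. The helpers can complete $\mathbf w$ to $\mathbf 0$ or $\mathbf r$, respectively, so the optimum is $0$.

For the converse, let $\theta=1/(6B)$. Let $\delta$ be the minimum of $h$ on the part of the box where $\theta\le w_a/r_a\le1-\theta$. By Lemma 5 and compactness, $\delta>0$.

Suppose a solution has value below $9\delta N^2$. In each triple, the fraction $y_a/(3N|r_a|)$ equals $w_a/r_a$ or $1-w_a/r_a$. It must therefore exceed $1-\theta$ or be less than $\theta$. Call the triple *on* or *off* accordingly.

An on triple receives more than a fraction $1-3\theta\ge1/2$ of the classes of each of its elements. Hence the on triples are disjoint. An off triple receives less than a fraction $3\theta=1/(2B)$ of the classes of any element. Hence every element lies in an on triple, and the on triples form a perfect matching.

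The optimum is thus $0$ when a perfect matching exists and at least $9\delta N^2$ otherwise. Since $n=O(N|U|)$ and $N^\varepsilon\ge|U|^3$,

$$
n^{2-\varepsilon}=O(N^2/|U|)<9\delta N^2
$$

for all sufficiently large $|U|$. The reduction has polynomial size for fixed $\varepsilon$, which proves the claim. ∎

**Lemma 5.** *If $P$ is not positive semidefinite, there are a principal submatrix $Q=P[J,J]$ and a vector $\mathbf r\in\mathbb Z^J$ with no zero entry such that the following holds. On the box with opposite corners $\mathbf 0$ and $\mathbf r$, the function*

$$
h(\mathbf w)=\mathbf w^\top Q(\mathbf w-\mathbf r)
$$

*is non-negative and vanishes only at those two corners.*

*Proof.* Choose an inclusion-minimal $J$ for which $Q$ is not positive semidefinite. By minimality, an eigenvector $\mathbf r$ for a negative eigenvalue has no zero entry. It therefore satisfies

$$
r_b\,(Q\mathbf r)_b<0\qquad\text{for all }b\in J. \tag{6}
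$$

These inequalities are strict and homogeneous, so some integer vector also satisfies them. Fix such a vector as $\mathbf r$.

Since $\mathbf r^\top Q\mathbf r<0$, no minimizer of $h$ lies in the interior of the box. A boundary point has $w_b=0$ or $w_b=r_b$ for some $b$. Because $h(\mathbf r-\mathbf w)=h(\mathbf w)$, it suffices to consider $w_b=0$.

In that case $\mathbf w^\top Q\mathbf w\ge0$ by minimality of $J$. Each nonzero entry of $\mathbf w$ has the sign of the corresponding entry of $\mathbf r$, so (6) gives $-\mathbf w^\top Q\mathbf r>0$ unless $\mathbf w=\mathbf 0$. Hence the minimum is $0$, attained only at $\mathbf 0$ and $\mathbf r$. ∎

This completes the proof of Theorem 1.

### 4.6 Network size analysis

We now show that a better choice of network cannot give part 1. Fix $n$, $k$ and a one-type cost matrix. A *flow formulation* is a network with fixed supplies and finite capacities, whose arc costs are affine functions of the scores $\mathbf c$, and whose minimum cost equals the optimum of (1) for every $\mathbf c$. The network of Jeong & Song (2018) is a flow formulation with $O(nd)$ arcs.

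**Theorem 2.** *Let $P$ have one type and a negative off-diagonal entry. For even $n$ and $t=\binom n2+n(k-1)$, every flow formulation for $P^{\oplus t}$ has $2^{\Omega(n)}$ arcs.*

*Proof.* Let $Z$ be the polytope of feasible flows. Write the cost of $\mathbf f\in Z$ as $\ell(\mathbf f)-\langle\mathbf c,\zeta(\mathbf f)\rangle$, with $\ell$ and $\zeta$ linear. Define

$$
\varphi(\mathbf z)=\min\{\ell(\mathbf f):\mathbf f\in Z,\ \zeta(\mathbf f)=\mathbf z\}.
$$

Let $\psi$ be the lower convex envelope of the pairwise term of (1) on the feasible codes. Both functions are convex and polyhedral with bounded domain. For every $\mathbf c$, subtracting $\langle\mathbf c,\cdot\rangle$ from either gives the same minimum. They thus have the same convex conjugate, so $\varphi=\psi$. It follows that $\zeta$ maps the face of optimal flows onto the convex hull of the optimal codes.

Let $P[p,q]<0$ with $p\ne q$, and use one copy of the buckets for each pair of classes $i<j$. In that copy, list the cells $u_{ij}=(i,p)$ and $v_{ij}=(j,q)$. Require each class to select one listed cell, using the other $n(k-1)$ copies for padding. With suitable affine terms, the objective is

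$$
|P[p,q]|\sum_{i<j}(x_{u_{ij}}-x_{v_{ij}})^2 .
$$

Its minimizers correspond exactly to the perfect matchings of the complete graph $K_n$.

A face of $Z$ therefore projects onto the perfect matching polytope of $K_n$. Rothvoss (2017) proves that every polytope with such a projection has $2^{\Omega(n)}$ facets. Every face of $Z$ is described by equations and at most two inequalities per arc, which proves the claim. ∎

Theorem 2 applies to $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, whose powers we solve exactly for every $k$.

For comparison, suppose all signs in Lemma 2 are positive. Negating the equations of $\mathcal L_2$ then turns (5) into ordinary flow conservation, so laminar convex instances have flow formulations of polynomial size. By the representation theorem of Hirai et al. (2019, Theorem 2.3), the same holds for quadratic $\mathrm M_2$-representable instances. Our example is therefore outside that class for large $n$. Its triangle of costs $(2,2,2)$ satisfies the joint winner property, but its powers also contain the triangle $(-1,0,0)$. That triangle belongs to neither of the two classes of Cooper & Živný described in Section 2.

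## 5 Conclusion

We have extended exact sparse hash code assignment from non-negative diagonal costs to all $k$-admissible costs, including costs that have no flow formulation of polynomial size. Among families closed under powers, no further extension is possible unless $\mathsf P=\mathsf{NP}$. Positive semidefiniteness then decides whether the unavoidable error is linear or almost quadratic. We do not classify families that are not closed under powers, and we have not tested the effect of the new costs on retrieval accuracy.
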